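# Nonnegative Inertial Steps for Strongly Monotone Variational Inequalities: The Best Linear Rate up to Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shehu and Iyiola proved that gradient projection with alternated inertial steps converges linearly for $\delta$-strongly pseudo-monotone, $L$-Lipschitz operators. Their estimate costs order $L^2/\delta^2$ iterations per digit of accuracy, as does the method without inertia. We show that nonnegative inertia cannot improve this order. The step-sizes and inertial factors may be arbitrary nonnegative numbers, chosen adaptively, and the memory may be unlimited. We require that the method start at rest and extrapolate its evaluation point no more than the point from which it steps.

More generally, let $A=\nabla f+B$, where $f$ is $\delta$-strongly convex with $L_f$-Lipschitz gradient and $B$ is monotone and $L_B$-Lipschitz. Put $\kappa=L_f/\delta$, $\chi=1+L_B/\delta$ and $\Phi=\chi(\chi+\sqrt\kappa)$. For large $\Phi$, we obtain one linear problem in infinite dimension on which every such method has relative error at least $e^{-Kn/\Phi}$ at every step $n$, with $K$ an absolute constant. A one-step inertial projection method attains order $\Phi$ iterations per digit on the whole class.

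**Keywords:** inertial projection methods; alternated inertia; variational inequality; lower bound; linear convergence.

**2020 MSC classification:** 47H05, 47J20, 65K15, 90C60, 30C10.

## 1 Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. Given $A:H\to H$, the variational inequality VI$(A,C)$ asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\qquad\forall y\in C. \tag{1}$$

We study linear rates, and say that an error bound proportional to $e^{-n/N}$ costs order $N$ *iterations per digit*.

Suppose that $A$ is $\delta$-strongly monotone and $L$-Lipschitz. With $\lambda=\delta/L^2$, the gradient projection method

$$x_{n+1}=P_C(x_n-\lambda Ax_n) \tag{2}$$

costs order $L^2/\delta^2$ iterations per digit. Khanh and Vuong [7] extended this to strongly pseudo-monotone operators.

When $A$ is a gradient, inertial steps in the sense of Polyak [12] and Nesterov [11] help greatly. The scheme

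$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=P_C(w_n-\lambda Aw_n) \tag{3}$$

then reaches order $\sqrt{L/\delta}$. This has motivated many inertial methods for (1).

Shehu and Iyiola [15, Algorithm 3] studied (3) with the alternated rule of [6, 9]:

$$\alpha_n=0\ \text{ for even } n,\qquad \alpha_n=\alpha\ge0\ \text{ for odd } n. \tag{4}$$

For strongly pseudo-monotone $A$ and small $\alpha$, their Theorem 5.1 gives linear convergence. The best factor per iteration that it provides is $(1+\delta^2/L^2)^{-1/4}$, so the cost is again of order $L^2/\delta^2$. For their other algorithms, they emphasize that inertial factors larger than one are allowed. It is therefore natural to ask whether large factors, other patterns than (4), or longer memory could improve this order.

### 1.1 Contributions and Related Work

Without inertia, a scaled planar rotation shows that $L^2/\delta^2$ is the right order for (2), even with variable step-sizes. Azizian et al. [2] related the effect of momentum to the shape of the spectrum, and found acceleration for spectra near the real axis. Gidel et al. [5] proposed negative momentum. Zhang and Wang [18] showed by a spectral analysis that a constant negative heavy-ball factor gives order $(L/\delta)^{3/2}$; see also [17] for saddle problems. Shugart and Altschuler [16] showed that gradient descent-ascent without momentum fails on bilinear problems for every nonnegative step-size schedule, while schedules with negative steps succeed. Sums $\nabla f+B$ with separately evaluated terms are treated in [3].

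We know of no earlier lower bound of order $L^2/\delta^2$ for nonnegative inertia with varying parameters and unlimited memory. General oracle bounds such as [10] cannot give one, since unrestricted methods reach order $L/\delta$. A single planar rotation cannot give one either, since three steps with nonnegative inertia solve it exactly (Example 6.1).

Our results concern Algorithm 1 below. The lower bounds hold for $C=H$ of infinite dimension and sufficiently ill-conditioned problems.

- Algorithm 1 needs order $L^2/\delta^2$ iterations per digit on one linear strongly monotone problem, whatever its parameters. So the exponent in [15, Theorem 5.1] is optimal in this class up to an absolute constant (Corollary 4.6).
- For $A=\nabla f+B$ as in Assumption 3.1, the best worst-case cost of Algorithm 1 has order exactly $\chi^2+\chi\sqrt\kappa$ (Theorems 4.5 and 5.1). The upper bound allows nonlinear operators and any feasible set.
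- With constant $\lambda$ and $\alpha$, the alternated rule (4) has the same best order $\chi^2+\kappa$ as (2) (Proposition 5.2). Hence the largest speed-up over (2) available from Algorithm 1 has order $1+\sqrt\kappa/\chi$.

Section 2 collects the tools, and Section 3 describes the methods. Section 4 proves the lower bound and Section 5 the matching upper bound. Sections 6 and 7 contain examples and closing remarks.

## 2 Preliminaries

**Definition 2.1.** An operator $A$ is *$\delta$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\delta\|x-y\|^2$ for all $x,y\in H$. It is *monotone* if this holds with $\delta=0$.

A Lipschitz, strongly monotone operator is strongly pseudo-monotone, and (1) then has a unique solution. We use the standard relations

$$\langle x-P_Cx,\,u-P_Cx\rangle\le0\qquad(x\in H,\ u\in C), \tag{5}$$

$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2. \tag{6}$$

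**Lemma 2.2** (maximum principle; [13, Chapter 2]). *Let $u$ be subharmonic in a bounded planar domain and upper semicontinuous on its closure. If $u\le0$ on the boundary, then $u\le0$ in the domain.*

Recall that $\log|p|$ is subharmonic for a polynomial $p$, and that the minimum of two harmonic functions is superharmonic.

**Lemma 2.3** (Chebyshev; see [14]). *Let $0<b<b'$. Let $p$ be a real polynomial of degree at most $n$ with $|p|\le M$ on $[-b',-b]$. Then, for $r\ge0$,*

$$|p(r)|\le M\,T_n\Big(1+2\,\frac{r+b}{b'-b}\Big)\le M\exp\Big(2n\sqrt{\frac{r+b}{b'-b}}\Big),$$

*where $T_n$ is the Chebyshev polynomial of degree $n$.*

**Definition 2.4.** Let $\mathcal P_n$ be the set of polynomials $p=p_n$ that arise from a recursion

$$p_0=1,\qquad p_{k+1}(s)=p_k(s)+s\sum_{j=0}^kc_{kj}\,p_j(s),\qquad c_{kj}\ge0. \tag{7}$$

**Remark 2.5.** Each $p\in\mathcal P_n$ has nonnegative coefficients, degree at most $n$, and $p(0)=1$. Also $p(\sigma\,\cdot)\in\mathcal P_n$ for $\sigma>0$. If $\tilde p\in\mathcal P_m$, then $p\tilde p\in\mathcal P_{n+m}$, because the recursion for $p$ can be continued through $p\tilde p_1,\dots,p\tilde p_m$.

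## 3 The Methods

**Assumption 3.1.** We have $A=\nabla f+B$, where:

(a) $f:H\to\mathbb R$ is $\delta$-strongly convex and $\nabla f$ is $L_f$-Lipschitz, with $0<\delta\le L_f$;

(b) $B:H\to H$ is monotone and $L_B$-Lipschitz, with $L_B\ge0$.

We write

$$\kappa=\frac{L_f}{\delta},\qquad \chi=1+\frac{L_B}{\delta},\qquad \Phi=\chi(\chi+\sqrt\kappa).$$

Every $\delta$-strongly monotone, $L$-Lipschitz operator has this form, with $f=\frac\delta2\|\cdot\|^2$ and $L_B=L$. The methods below evaluate only the sum $A$.

> **Algorithm 1** (General nonnegative inertia)
>
> 1. Take $x_0\in H$ and set $n=0$.
> 2. By any rule, choose $\lambda_n\ge0$ and $0\le\alpha_{nj}\le\beta_{nj}$ for $1\le j\le n$.
> 3. Form
> $$w_n=x_n+\sum_{j=1}^n\alpha_{nj}(x_j-x_{j-1}),\qquad z_n=x_n+\sum_{j=1}^n\beta_{nj}(x_j-x_{j-1}).$$
> 4. Put $x_{n+1}=P_C(z_n-\lambda_nAw_n)$, increase $n$ by one, and return to Step 2.

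**Remark 3.2.** The choice $\alpha_{nj}=\beta_{nj}$ gives multi-step versions of (3). It includes [15, Algorithm 3] with equal starting points, with no upper bound on $\alpha$ or $\lambda$. The choice $\alpha_{nj}=0$ gives multi-step heavy-ball methods. The rule in Step 2 may use complete knowledge of $A$.

The following special case will attain the lower bound.

> **Algorithm 2** (One-step inertia with constant parameters)
>
> 1. Take $x_0\in H$ and put
> $$\theta=\frac{2\chi}{4\chi+\sqrt\kappa},\qquad \lambda=\frac1{\delta(4\chi+\sqrt\kappa)^2}.$$
> 2. Let $w_n=x_n$ for $n=0,1$, and $w_n=x_n+(1-\theta)^2(x_n-x_{n-1})$ for $n\ge2$.
> 3. Put $x_{n+1}=P_C(w_n-\lambda Aw_n)$.

**Lemma 3.3.** *Let $C=H$ and let $A$ be linear. Then each of the points $x_n$, $w_n$ of Algorithm 1 has the form $p(-A)x_0$ with $p\in\mathcal P_n$.*

*Proof.* Let $\mathcal C_k$ be the convex cone generated by $-Aw_0,\dots,-Aw_k$. By induction, $x_{k+1}-x_k\in\mathcal C_k$. Hence

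$$x_{k+1}-w_k=\sum_{j=1}^k(\beta_{kj}-\alpha_{kj})(x_j-x_{j-1})-\lambda_kAw_k\in\mathcal C_k .$$

Also $w_{k+1}-x_{k+1}\in\mathcal C_k$, so $w_{k+1}-w_k\in\mathcal C_k$. Thus both $w_0,\dots,w_n$ and $w_0,\dots,w_{n-1},x_n$ follow a recursion (7) with $s=-A$. □

## 4 Lower Bound Analysis

The first lemma compares $p\in\mathcal P_n$ with an exponential. One number $D$ controls the difference.

**Lemma 4.1.** *Let $p\in\mathcal P_n$, $t=\log p(1)$ and $D=2t-\log p(2)$. Then $D\ge0$. Moreover, with $z=x+iy$:*

(a) $\log|p(z)|\le tx$ *if $x\ge2$ and $|y|\le x/4$;*

(b) $\log|p(z)|\le tx+10D|z|^2$ *if $x\ge1$;*

(c) $\log p(r)\ge tr-6Dr^2$ *if $r\ge1$;*

(d) $t\le2D+\sqrt{2nD}$.

*Proof.* Put $P_k=p_k(1)$, so that $1=P_0\le P_1\le\cdots$. Define

$$\omega_{kj}=\frac{c_{kj}P_j}{P_{k+1}},\qquad \omega_k=\sum_{j\le k}\omega_{kj}=1-\frac{P_k}{P_{k+1}},\qquad e_k=\sum_{j\le k}\omega_{kj}\Big(1-\frac{P_j}{P_{k+1}}\Big).$$

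Then $\omega_k^2\le e_k\le\omega_k<1$. Let

$$\Delta_k=-\log(1-\omega_k),\qquad \varepsilon_k=-\log(1-e_k),\qquad E_k=\sum_{j<k}\varepsilon_j .$$

We have $t=\sum_{k<n}\Delta_k$ and $\varepsilon_k\ge-\log(1-\omega_k^2)\ge\Delta_k-\omega_k$. Therefore

$$e_k\le\varepsilon_k\le\Delta_k\le\varepsilon_k+\sqrt{\varepsilon_k}. \tag{8}$$

For fixed $z$, the numbers $q_k=p_k(z)/P_k$ satisfy

$$q_{k+1}=(1-\omega_k)q_k+z\sum_{j\le k}\omega_{kj}q_j,\qquad |q_{k+1}-q_k|\le(1+|z|)\,\omega_k\max_{j\le k}|q_j|. \tag{9}$$

We first show that

$$E_n\le2D. \tag{10}$$

Take $z=2$ and $b_k=P_ke^{-E_k/2}$. By (8), for $j\le k$,

$$b_j/b_k\le(P_j/P_k)^{1/2}\le\tfrac12(1+P_j/P_k).$$

If $q_j\le b_j$ for all $j\le k$, then (9) gives

$$q_{k+1}\le b_k\Big(1+\sum_{j\le k}\omega_{kj}\frac{P_j}{P_k}\Big)=b_k\,\frac{1-e_k}{1-\omega_k}\le b_{k+1}.$$

By induction, $\log p(2)\le2t-E_n/2$, which is (10). In particular $D\ge0$.

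(a) Now let $b_k=P_k^{x-1}$, and assume $|q_j|\le b_j$ for $j\le k$. We have $b_{j+1}-b_j\ge(x-1)\omega_jb_j$ and $1+|z|\le4(x-1)$. So (9) gives $|q_{j+1}-q_j|\le4(b_{j+1}-b_j)$ for $j<k$. Summing yields $|y|\,|q_j-q_k|\le x(b_k-b_j)$. From

$$q_{k+1}=(1-\omega_k+iy\omega_k)q_k+\sum_{j\le k}\omega_{kj}\big(xq_j+iy(q_j-q_k)\big)$$

we obtain, with $v=\omega_k/(1-\omega_k)$,

$$|q_{k+1}|\le b_k(1-\omega_k)\big(\sqrt{1+y^2v^2}+xv\big)\le b_k(1-\omega_k)(1+v)^x=b_{k+1}.$$

Here we used $(1+v)^x\ge1+xv+\frac12x(x-1)v^2$ and $y^2\le x(x-1)$. Thus $|p(z)|\le P_n^x$.

(b) Let $Q_k=\max_{j\le k}|q_j|$. Sum the second relation in (9), and also use $|q_j-q_k|\le2Q_k$. For $j\le k$ this gives

$$|q_j-q_k|\le2|z|Q_k\min\{1,\log(P_k/P_j)\}\le4|z|Q_k(1-P_j/P_{k+1}).$$

Since $q_{k+1}=(1+(z-1)\omega_k)q_k+z\sum_j\omega_{kj}(q_j-q_k)$, it follows that

$$Q_{k+1}\le Q_k\Big(1+(x-1)\omega_k+\tfrac12y^2\omega_k^2+4|z|^2e_k\Big)\le Q_k\,e^{(x-1)\Delta_k+5|z|^2\varepsilon_k}.$$

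Multiply these inequalities and apply (10).

(c) Put $g_k=p_k(r)/P_k^r$. By (7), $g_{k+1}\ge\psi_k\min_{j\le k}g_j$, where

$$\psi_k=(1-\omega_k)^r+r\sum_{j\le k}\omega_{kj}(P_j/P_{k+1})^{r-1}.$$

For $0<v\le1$ we have $v^{r-1}\ge v^r\ge1-r(1-v)$. Hence $\psi_k\ge1-r^2e_k$. If $r^2\varepsilon_k\le\frac12$, this gives $\psi_k\ge e^{-2r^2\varepsilon_k}$. Otherwise (8) gives $r\Delta_k\le3r^2\varepsilon_k$, and so $\psi_k\ge e^{-r\Delta_k}\ge e^{-3r^2\varepsilon_k}$. By induction, $g_k\ge e^{-3r^2E_k}$ for all $k$. Now apply (10).

(d) Sum the last inequality of (8), and use the Cauchy–Schwarz inequality and (10). □

The next lemma is of Phragmén–Lindelöf type. It relies on the fact that the angle between the imaginary axis and the sector of Lemma 4.1(a) is less than $\pi/2$. Let

$$\Omega_\rho=\{x+iy:\ 0<x<4+4|y|,\ |y|<\rho\}.$$

**Lemma 4.2.** *There is an absolute constant $\rho_0\ge6$ with the following property. Let $\rho\ge\rho_0$ and $a,M\ge0$, and let $u$ be subharmonic on $\mathbb C$. Suppose that on $\partial\Omega_\rho$ we have $u\le-a$ where $x=0$, $u\le0$ where $x=4+4|y|$, and $u\le M$ where $|y|=\rho$. Then*

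$$u(1)\le-\frac a2+\frac{M}{10^4\rho^2}.$$

*Proof.* Let $\vartheta=\arctan4$ and $\varphi=(\pi-\vartheta)/2$. Note that $9\vartheta/8<\pi/2$. If $z\in\overline{\Omega}_\rho$ and $y\ge0$, then $|\arg(z+i)-\varphi|\le\vartheta/2$. At such points the harmonic function

$$G(z)=\operatorname{Re}\big[(e^{-i\varphi}(z+i))^{9/4}\big]$$

therefore satisfies $G(z)\ge\cos(9\vartheta/8)\,|z|^{9/4}$.

Fix $b>\max_{0\le x\le4}|\partial_yG(x)|$ and set $g(x+iy)=G(x+i|y|)-b|y|$. This function is harmonic in $\Omega_\rho$ off the real axis. Near each point of $(0,4)$, it is the minimum of the two harmonic functions $G(x\pm iy)\mp by$. So $g$ is superharmonic in $\Omega_\rho$. There are constants $c_1,c_2>0$, independent of $\rho$, such that $h=c_1g+c_2$ satisfies $h(z)\ge|z|^{9/4}$ on $\overline\Omega_\rho$.

On each of the three parts of the boundary,

$$u\le-a(1-x/4)+(a+M)\rho^{-9/4}h .$$

By Lemma 2.2 this also holds at $z=1$. Choose $\rho_0\ge6$ with $h(1)\rho_0^{-1/4}\le10^{-4}$. □

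Fix $\sigma_0=1/(4\rho_0)\le1/24$. For $p\in\mathcal P_n$ and $\sigma>0$, write

$$m(\sigma)=\frac{\log p(\sigma)}{\sigma},\qquad D(\sigma)=2\sigma\big(m(\sigma)-m(2\sigma)\big).$$

Thus $D(\sigma)$ is the number $D$ of Lemma 4.1 for $p(\sigma\,\cdot)$. Since $D(\sigma)\ge0$ and $p$ is nondecreasing on $[0,\infty)$,

$$0\le m(2\sigma)\le m(\sigma)\le2m(2\sigma). \tag{11}$$

The main step is to show that boundedness on a vertical segment forces $D(\sigma_0)$ to be small.

**Lemma 4.3.** *Let $p\in\mathcal P_n$, $0<\mu\le\sigma_0$ and $a\ge0$. If $|p(-\mu+iy)|\le e^{-a}$ for $|y|\le1$, then*

$$a+D(\sigma_0)\le5\mu\,m(\sigma_0).$$

*Proof.* For $0<\sigma\le\sigma_0$, define

$$u_\sigma(s)=\log|p(s)|-m(2\sigma)(\operatorname{Re}s+\mu),$$

$$R_\sigma=\{s:\ -\mu\le\operatorname{Re}s\le3,\ |\operatorname{Im}s|\le1-12\sigma\},\qquad M(\sigma)=\max\{0,\ \max_{R_\sigma}u_\sigma\}.$$

In Steps 1 and 2 we assume $\mu\le\sigma\le\sigma_0$.

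*Step 1: a bound for $D$ in terms of $M$.* Take $\rho=1/(4\sigma)$. The map $s=(\sigma+\mu)z-\mu$ sends $\overline\Omega_\rho$ into $R_\sigma$ and sends $1$ to $\sigma$. On the image of the side $x=0$ we have $u_\sigma\le-a$. On the image of the slanted sides we have $\operatorname{Re}s\ge4\sigma+4|\operatorname{Im}s|$. There $u_\sigma\le0$, by Lemma 4.1(a) applied to $p(2\sigma\,\cdot)$. Finally,

$$u_\sigma(\sigma)=\tfrac12D(\sigma)-\mu\,m(2\sigma).$$

Lemma 4.2 and (11) now give

$$a+D(\sigma)\le2\mu\,m(\sigma)+\frac{\sigma^2}{220}M(\sigma). \tag{12}$$

*Step 2: a bound for $M$ in terms of $D$.* Let $s\in R_{\sigma/2}$ with $\operatorname{Re}s\ge\sigma$. Since $|s|^2\le10$, Lemma 4.1(b) applied to $p(\sigma\,\cdot)$ gives

$$u_\sigma(s)\le\frac{3D(\sigma)}{2\sigma}+\frac{100D(\sigma)}{\sigma^2}\le\frac{110D(\sigma)}{\sigma^2}. \tag{13}$$

It remains to treat the thin rectangle $\Pi=R_{\sigma/2}\cap\{\operatorname{Re}s\le\sigma\}$. On $\Pi$,

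$$u_\sigma=u_{\sigma/2}+\frac{D(\sigma)}{2\sigma}(\operatorname{Re}s+\mu)\le M(\sigma/2)+D(\sigma).$$

We use this bound on the horizontal sides, (13) on the right side, and $u_\sigma\le0$ on the left side. Since $\cos1>\frac12$, we obtain on $\partial\Pi$

$$u_\sigma(x+iy)\le\frac{110D(\sigma)}{\sigma^2}+2M(\sigma/2)\,\frac{\cos(x/\sigma)\cosh(y/\sigma)}{\cosh(1/\sigma-6)}.$$

The right-hand side is harmonic, so the inequality holds throughout $\Pi$. For $|y|\le1-12\sigma$, the coefficient of $M(\sigma/2)$ is at most $4e^{-6}<1/100$. Together with (13), this proves

$$M(\sigma)\le\frac{110D(\sigma)}{\sigma^2}+\frac{M(\sigma/2)}{100}. \tag{14}$$

*Step 3: iteration over scales.* Substituting (12) into (14) gives

$$M(\sigma)\le\frac{440\mu\,m(\sigma)}{\sigma^2}+\frac{M(\sigma/2)}{50}\qquad(\mu\le\sigma\le\sigma_0). \tag{15}$$

Let $\sigma_j=2^{-j}\sigma_0$, and let $J$ be the first index with $\sigma_J<\mu$. Then $50^{-J}\le\mu/\sigma_0$. By (11), $m(\sigma_j)/\sigma_j^2\le8^jm(\sigma_0)/\sigma_0^2$. Since $p$ has nonnegative coefficients, Lemma 4.1(a) gives $M(\sigma_J)\le\log p(4)\le4m(\sigma_0)$. Applying (15) at $\sigma_0,\dots,\sigma_{J-1}$, we find

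$$M(\sigma_0)\le\frac{440\mu\,m(\sigma_0)}{\sigma_0^2}\sum_{j\ge0}\Big(\frac8{50}\Big)^j+\frac{4\mu\,m(\sigma_0)}{\sigma_0}\le\frac{525\mu\,m(\sigma_0)}{\sigma_0^2}.$$

Insert this into (12) at $\sigma=\sigma_0$. □

Now consider the compact set

$$\Sigma=[\delta,L_f]\cup\{\delta+iy:\ |y|\le L_B\}\subset\mathbb C .$$

**Lemma 4.4.** *There are absolute constants $K,\Phi_0>0$ such that, if $\Phi\ge\Phi_0$, then*

$$\max_{\zeta\in\Sigma}|p(-\zeta)|\ge e^{-Kn/\Phi}\qquad\text{for all } n\ge0 \text{ and } p\in\mathcal P_n .$$

*Proof.* Suppose $|p(-\zeta)|\le e^{-a}$ on $\Sigma$, with $a\ge0$. We must show that $a\Phi\le Kn$. Put $\chi_0=1+60/\sigma_0$ and $\Phi_0=4\chi_0^2$.

*Case 1: $\chi\le\chi_0$.* Then $\Phi\le2\chi_0^2\sqrt\kappa$, so $\kappa\ge4$. Lemma 2.3 with $r=0$ gives $a\le2n/\sqrt{\kappa-1}\le4n/\sqrt\kappa$. Hence $a\Phi\le8\chi_0^2n$.

*Case 2: $\chi>\chi_0$.* By rescaling the variable we may assume $L_B=1$. Write $\mu=\delta$, so that $L_f=\kappa\mu$ and $\mu<\sigma_0/60$. Set

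$$\eta=5\mu/\sigma_0\le1/12,\qquad t=\log p(\sigma_0),\qquad D=D(\sigma_0).$$

Lemma 4.3 gives $a\le\eta t$ and $D\le\eta t$. We bound $t$ in two ways.

First, Lemma 4.1(d) gives $\frac56t\le\sqrt{2n\eta t}$. Hence

$$t\le3n\eta. \tag{16}$$

Second, suppose $\kappa\ge2$ and take $r=1/(12\eta)\ge1$, so that $\sigma_0/\mu=60r$. Lemmas 4.1(c) and 2.3 give

$$\frac{rt}2\le\log p(\sigma_0r)\le2n\sqrt{\frac{\sigma_0r+\mu}{\mu(\kappa-1)}}\le4n\sqrt{\frac{\sigma_0r}{\mu\kappa}}\le\frac{31nr}{\sqrt\kappa}.$$

Thus $t\le62n/\sqrt\kappa$. For $\kappa<2$ this already follows from (16).

Since $\mu\chi=1+\mu\le2$, we have $\eta\chi\le10/\sigma_0$. Therefore

$$a\Phi\le\eta t\chi^2+\eta t\chi\sqrt\kappa\le\Big(\frac{300}{\sigma_0^2}+\frac{620}{\sigma_0}\Big)n.\qquad\square$$

The maximizing point in Lemma 4.4 depends on $p$. To obtain one problem that defeats all parameter choices, we pass to a spectral measure. This use of duality is familiar from Nemirovsky's lower bounds [10]. Here it is made possible by closure under products.

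**Theorem 4.5.** *Let $H$ be infinite-dimensional and $C=H$. Let $0<\delta\le L_f$ and $L_B\ge0$ satisfy $\Phi\ge\Phi_0$. Then there are a bounded linear operator $A$ satisfying Assumption 3.1 and a point $x_0\ne x^*$ such that every run of Algorithm 1 from $x_0$ satisfies*

$$\min\{\|x_n-x^*\|,\ \|w_n-x^*\|\}\ge e^{-Kn/\Phi}\,\|x_0-x^*\|\qquad\forall n\ge0 .$$

*Here $K$ and $\Phi_0$ are the absolute constants of Lemma 4.4.*

*Proof.* Let $\mathcal F$ be the set of functions

$$\zeta\mapsto e^{2Kn/\Phi}|p(-\zeta)|^2\qquad(n\ge0,\ p\in\mathcal P_n)$$

on $\Sigma$. By Lemma 4.4, each member has maximum at least $1$. By Remark 2.5, $\mathcal F$ is closed under products. For $F_1,\dots,F_l\in\mathcal F$ and positive integers $k_i$ with sum $k$, the arithmetic-geometric mean inequality gives

$$\max_\Sigma\sum_i\frac{k_i}kF_i\ \ge\ \Big(\max_\Sigma\prod_iF_i^{k_i}\Big)^{1/k}\ge1 .$$

By continuity in the weights, every function in the convex hull of $\mathcal F$ has maximum at least $1$.

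In the space of real continuous functions on $\Sigma$, this convex hull is therefore disjoint from the open convex set $\{g:\max g<1\}$. The Hahn–Banach and Riesz theorems give a nonzero signed measure $\nu$ on $\Sigma$ with

$$\int g\,d\nu\le\int F\,d\nu\qquad\text{whenever } \max g<1 \text{ and } F\in\mathcal F.$$

Since $g$ may be any nonpositive continuous function, $\nu$ is nonnegative. Normalize it to have mass one. Taking constants $g\uparrow1$ gives

$$\int|p(-\zeta)|^2\,d\nu(\zeta)\ge e^{-2Kn/\Phi}\qquad(n\ge0,\ p\in\mathcal P_n). \tag{17}$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space, and let $A$ be multiplication by $\zeta$. Assumption 3.1 holds with

$$f(x)=\frac12\int\operatorname{Re}\zeta\,|x(\zeta)|^2\,d\nu,\qquad (Bx)(\zeta)=i\operatorname{Im}\zeta\;x(\zeta).$$

This space is separable, so we may identify it with a closed subspace of $H$ and put $A=\delta I$ on the orthogonal complement. The solution is $x^*=0$. Let $x_0$ be the constant function $1$. Then (17) and Lemma 3.3 give the claim. □

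**Corollary 4.6.** *Let $C=H$ be infinite-dimensional and $L/\delta\ge\sqrt{\Phi_0}$. There are a linear, $\delta$-strongly monotone, $L$-Lipschitz operator and a point $x_0\ne x^*$ such that every run of Algorithm 1 from $x_0$ satisfies*

$$\|x_n-x^*\|\ge\exp(-Kn\delta^2/L^2)\,\|x_0-x^*\|\qquad\forall n\ge0 .$$

*Proof.* Apply Theorem 4.5 with $L_f=\delta$ and $L_B=L-\delta$. Then $\Phi\ge\chi^2=L^2/\delta^2$. □

**Remark 4.7.**

(a) The operator in Corollary 4.6 satisfies the hypotheses of [15, Theorem 5.1]. No choice of parameters in Algorithm 1 improves the exponent of that theorem, taken at its best step-size, by more than an absolute factor.

(b) By (17), the bound of Theorem 4.5 holds for every sequence with $w_0=x_0$ and $w_{k+1}=w_k-\sum_{j\le k}c_{kj}Aw_j$, where $c_{kj}\ge0$. A faster method of this form must use a negative coefficient.

## 5 Linear Convergence

We now attain the order $\Phi$. The proof modifies Nesterov's energy argument [11], adding enough friction to absorb $B$. The amount of friction is a discrete counterpart of the damping condition of Attouch and Maingé [1] for evolution equations with a nonpotential term.

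**Theorem 5.1.** *Let Assumption 3.1 hold, and let $C$ be any nonempty closed convex set. Then Algorithm 2 satisfies*

$$\|x_n-x^*\|^2\le10\kappa\Big(1-\frac1{26\Phi}\Big)^{n-1}\|x_0-x^*\|^2\qquad\forall n\ge1 .$$

*Proof.* Translate so that $x^*=0$. Replace $f$ by $f-f(0)+\langle B0,\cdot\rangle$ and $B$ by $B-B0$, which leaves $A$ unchanged. Then

$$\langle Bw,w\rangle\ge0,\quad \|Bw\|\le L_B\|w\|\quad(w\in H),\qquad f(x)\ge\frac\delta2\|x\|^2\quad(x\in C). \tag{18}$$

The parameters satisfy $\theta\le\frac12$, $\lambda L_f\le1$ and $\lambda L_B\le\frac12$. Put $\gamma=\theta^2/\lambda=4\delta\chi^2$.

By (5), the descent lemma and strong convexity, every $u\in C$ satisfies

$$f(x_{n+1})\le f(u)+\Big\langle\frac{w_n-x_{n+1}}\lambda-Bw_n,\ x_{n+1}-u\Big\rangle+\frac{\|w_n-x_{n+1}\|^2}{2\lambda}-\frac\delta2\|w_n-u\|^2. \tag{19}$$

Set $v_1=x_1$. For $n\ge1$, set

$$v_{n+1}=x_n+\frac{x_{n+1}-x_n}\theta,\qquad \bar v_n=(1-\theta)v_n+\theta x_n .$$

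Then $w_n-x_n=\theta(1-\theta)(v_n-x_n)$ and $w_n-x_{n+1}=\theta(\bar v_n-v_{n+1})$. Add $1-\theta$ times (19) at $u=x_n$ to $\theta$ times (19) at $u=0$. After dropping a nonpositive term, we get

$$f(x_{n+1})\le(1-\theta)f(x_n)+\frac\gamma2\big(\|\bar v_n\|^2-\|v_{n+1}\|^2\big)-\theta\langle Bw_n,v_{n+1}\rangle-\frac{\theta\delta}2\|w_n\|^2. \tag{20}$$

Let

$$V_n=\|x_n\|^2+(1-\theta)\|v_n\|^2,\qquad Z_n=\|v_n-x_n\|^2+\|v_{n+1}-x_n\|^2 .$$

Applying (6) to $\bar v_n$ and to $x_{n+1}=(1-\theta)x_n+\theta v_{n+1}$ gives

$$\|\bar v_n\|^2-\|v_{n+1}\|^2=V_n-V_{n+1}-\theta(1-\theta)Z_n. \tag{21}$$

Since $\|v_{n+1}-w_n\|^2\le2Z_n$, (18) gives

$$-\langle Bw_n,v_{n+1}\rangle\le L_B\|w_n\|\,\|v_{n+1}-w_n\|\le\frac\delta2\|w_n\|^2+\frac{L_B^2}\delta Z_n. \tag{22}$$

Also $\frac\gamma2(1-\theta)\ge\delta\chi^2\ge\delta+L_B^2/\delta$. By (20)–(22), the energy $\mathcal E_n=f(x_n)+\frac\gamma2V_n$ therefore satisfies

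$$\mathcal E_{n+1}\le\mathcal E_n-\theta\big(f(x_n)+\delta Z_n\big).$$

From $V_n\le3\|x_n\|^2+2Z_n$ and (18), we have $\mathcal E_n\le13\chi^2(f(x_n)+\delta Z_n)$. Consequently

$$\mathcal E_{n+1}\le\Big(1-\frac\theta{13\chi^2}\Big)\mathcal E_n\le\Big(1-\frac1{26\Phi}\Big)\mathcal E_n .$$

For the first step, (19) with $n=0$ and $u=0$ gives

$$f(x_1)\le\frac{\|x_0\|^2-\|x_1\|^2}{2\lambda}+L_B\|x_0\|\,\|x_1\|\le\frac{3\|x_0\|^2-\|x_1\|^2}{4\lambda}.$$

As $\gamma\le1/(4\lambda)$, it follows that $\mathcal E_1\le3\|x_0\|^2/(4\lambda)$. Finally, $\|x_n\|^2\le2\mathcal E_n/\gamma$ and $3/(2\gamma\lambda)=3/(2\theta^2)\le10\kappa$. □

For comparison, we record the elementary bounds for (2) and for the alternated rule.

**Proposition 5.2.** *Let $N=\chi^2+\kappa$.*

(a) *Under Assumption 3.1, method (2) with $\lambda=1/(2\delta N)$ satisfies $\|x_{n+1}-x^*\|^2\le\big(1-\frac1{2N}\big)\|x_n-x^*\|^2$.*

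(b) *For any constants $\lambda>0$ and $\alpha\ge0$, there is a linear problem with $C=H=\mathbb R^2$ satisfying Assumption 3.1 on which (3)–(4) gives $\|x_{2n+2}-x^*\|\ge\big(1-\frac{10}N\big)\|x_{2n}-x^*\|$.*

*Proof.* (a) Let $d=x_n-x^*$ and $g=Ax_n-Ax^*$. Cocoercivity of $\nabla f$ gives

$$\|g\|^2\le2(L_f+L_B^2/\delta)\langle g,d\rangle\le\lambda^{-1}\langle g,d\rangle.$$

Since $P_C$ is nonexpansive, $\|x_{n+1}-x^*\|^2\le\|d-\lambda g\|^2\le(1-\lambda\delta)\|d\|^2$.

(b) Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ be multiplication by $\zeta\in\Sigma$. Two steps multiply $x_{2n}$ by $(1-\lambda\zeta)(1-(1+\alpha)\lambda\zeta)$. At $\zeta=\delta+iL_B$, this number has modulus at least $L_B^2/(\delta^2+L_B^2)\ge1-2/\chi^2$. If $\kappa>1$, Lemma 2.3 gives a point of $[\delta,L_f]$ where the modulus is at least $1/T_2\big(\frac{\kappa+1}{\kappa-1}\big)\ge1-8/\kappa$. For $\kappa=1$ the bound $1-8/\kappa$ is trivial. Now use $\min\{2/\chi^2,8/\kappa\}\le10/N$. □

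**Remark 5.3.** For large $\Phi$, the best dimension-free costs under Assumption 3.1 are as follows, up to absolute constants.

| Method | Iterations per digit |
|---|---|
| Gradient projection (2), constant $\lambda$ | $\chi^2+\kappa$ |
| Alternated inertia (3)–(4), constant $\lambda$ and $\alpha$ | $\chi^2+\kappa$ |
| Algorithm 1, arbitrary parameters | $\chi^2+\chi\sqrt\kappa$ |

The possible gain over (2) has order $1+\sqrt\kappa/\chi$. It is bounded once $L_B\ge\sqrt{\delta L_f}$, and Algorithm 2 obtains all of it. So on this class, well-tuned inertia at every step is never worse in order than no inertia, in contrast with the comparison suggested in [15, Remark 5.4(a)].

## 6 Examples

**Example 6.1** (one rotation is not a hard problem). Let $C=H=\mathbb C$, and let $A$ be multiplication by $\delta-iL_B$ with $L_B>0$. The point $s=-\delta+iL_B$ has argument $\phi\in(\pi/2,\pi)$. As $h$ ranges over $(0,\infty)$, $\arg(1+hs)$ ranges over $(0,\phi)$. So we can choose $h$ with $3\arg(1+hs)=\phi+\pi$. Then $c=-(1+hs)^3/s$ is positive.

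Run Algorithm 1 with $\lambda_n=h$, $\beta_{21}=c/h$, and all other inertial factors zero. This gives

$$x_3=\big((1+hs)^3+cs\big)x_0=0 .$$

Thus polynomials in $\mathcal P_n$ may have nonreal zeros. The usual argument for (2), which bounds each real linear factor at one point, does not apply to Algorithm 1.

**Example 6.2** (an explicit hard problem). On the space of square-summable sequences indexed by $\mathbb Z$, let

$$(Ax)(j)=\delta x(j)+\frac{L_B}2\big(x(j+1)-x(j-1)\big),$$

and let $x_0$ be the unit vector at $j=0$. Here $\kappa=1$ and $x^*=0$. For $p\in\mathcal P_n$, the entries of $p(-A)x_0$ are the Fourier coefficients of $p(-\delta-iL_B\sin\phi)$, and at most $2n+1$ of them are nonzero. If $\chi^2\ge\Phi_0$, the Cauchy–Schwarz inequality and Lemma 4.4 give

$$\|x_n\|\ge(2n+1)^{-1/2}\,e^{-Kn/\chi^2}$$

for every unconstrained run of Algorithm 1.

**Example 6.3** (the condition $\alpha_{nj}\le\beta_{nj}$ cannot be dropped). Take $\alpha_{nn}=1$ and all other inertial factors zero. This is Malitsky's reflected gradient method [8]. For $C=H$ and constant $\lambda$, it reads

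$$w_n=x_n-\lambda Aw_{n-1},\qquad x_{n+1}=x_n-\lambda Aw_n .$$

With $\lambda=1/(4L)$, it needs only order $L/\delta$ iterations per digit for every $\delta$-strongly monotone, $L$-Lipschitz operator [4, Theorem 1].

## 7 Final Remarks

Within Algorithm 1, the order $L^2/\delta^2$ obtained by Shehu and Iyiola cannot be improved. For $A=\nabla f+B$, the best order is $\chi(\chi+\sqrt\kappa)$, and one constant inertial factor already attains it.

The constants $K$ and $\Phi_0$ produced by our proof are very large, so the lower bound describes the order of growth and does not predict behavior at moderate condition numbers. It concerns the iterates themselves, and does not cover averages of them or the two-evaluation projection and contraction methods of [15]. The best value of $K$ remains open.
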